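# Busy Time Is Not Enough: Instability and Throughput Collapse in Multihop CSMA Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Rate controllers for mesh networks often accept a sending rate if the busy time it induces stays below 100% at every link. We show that this test can fail by an unbounded factor when packets travel over several hops. We work in the collision-free Markov model of CSMA, with a common fixed backoff rate, Poisson sources and infinite buffers. A single flow on a single path can be unstable with arbitrarily small busy times, even on one channel in the plane. On suitable two-technology paths where each link interferes with at most $d$ others, the test accepts rates of order $1/d$, whereas stability is lost at an explicit rate that is exponentially small in $d$. This rate matches a general guarantee. After a large enough burst, the long-run throughput also falls to that level with high probability. For link-disjoint paths of at most $H\ge2$ hops, the largest busy time that always ensures stability lies between $1/(H+1)$ and $1/H$. The unstable networks are worst cases: they are large and mix links of very different speeds. The test is valid if the interference domains are disjoint cliques, or if every hop is paced.**

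***Index Terms*— CSMA, busy time, multihop networks, hybrid networks, stability, fluid limits.**

## I. Introduction

MESH networks carry traffic over several hops of shared media, such as WiFi and power-line communication. Their sources must decide how fast to send, usually without knowing which links interfere. Busy time is an attractive guide, because every interface can measure it. Henri, Vlachou and Thiran [1] build their algorithm HyMAB on this idea. They call a rate *admissible* if no busy time exceeds one, define the optimal rate of a multipath as its largest admissible rate, and use a bandit strategy to learn the best multipath. Related linear constraints are used in [2], [3].

What the source ultimately wants is throughput at the destination. For single-hop traffic, load constraints of this form are known to ensure stability under maximal scheduling. The multihop versions of that result add regulators or priorities at the relays [4], [5]. For relays that simply forward packets with carrier-sense multiple access (CSMA), three questions remain:

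Question 1: Does the network *deliver* an admissible rate, at least when the busy times are small?

Question 2: If not, *which rate* can be guaranteed from local information?

Question 3: *Which margin* on the busy time is needed when paths are short?

We answer Question 1 negatively, even for one flow that is alone in the network. We answer Question 2 with a guarantee that is tight in the worst case, and Question 3 up to a factor $1+1/H$ for paths of $H$ hops. To our knowledge, these are the first examples in which collision-free CSMA with a common fixed backoff rate is unstable at arbitrarily low load.

Section II presents the model and four sufficient conditions for stability (Theorem 1). Section III constructs the unstable path (Theorem 2) and embeds it in the plane (Corollary 1). Section IV treats short paths (Theorem 3). Section V reviews earlier work, and Section VI discusses the limits of the results. All proofs are in the Appendix.

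As a first illustration, let the slow transmissions last 50 mean backoff times, and let each link interfere with at most two others. Theorem 2 gives a path on which 0.48 packets per slow transmission time is admissible, but every admissible rate above 0.02 is unstable. With a ratio of 10 and six interferers, the two figures are 0.147 and $6\cdot10^{-6}$.

## II. Admissible and Stable Rates

We first define the network and its busy times. We then give conditions under which it is stable.

### A. Network Model

A finite set $\mathcal L$ of links is partitioned into paths. Packets enter each path as an independent Poisson process, and $x_l>0$ is the rate of the path that contains $l$. Link $l$ has an infinite buffer holding $Q_l$ packets, including any packet in transmission. Interference is a symmetric relation, and the *interference domain* $\mathcal I_l$ consists of $l$ and the links that interfere with it.

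We use the classical idealization of CSMA [6], with buffers. Link $l$ is *in backoff* when $Q_l>0$ and no link of $\mathcal I_l$ transmits. It then starts a transmission at rate $\nu$, the same for all links. The transmission lasts an exponential time of mean $m_l$, after which the packet joins the next link or is delivered. The capacity of $l$ and its *busy time*, as defined in [1], are

$$c_l=\frac1{m_l+1/\nu},\qquad \mu_l=\sum_{u\in\mathcal I_l}\frac{x_u}{c_u}. \tag{1}$$

We write $\mu=\max_l\mu_l$. The rates are *admissible* if $\mu\le1$.

The queues and the set of transmitting links form an irreducible Markov chain. The network is *stable* if this chain is positive recurrent. If the chain is *transient*, the total backlog tends to infinity almost surely from every initial state, including the empty one.

A network is *hybrid* if its links can be assigned to two technologies so that interfering links use the same technology, and consecutive links that use the same technology interfere.

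### B. Rates That Can Be Guaranteed

Define the *starvation rate* of link $l$ by

$$\sigma_l=\frac{\nu}{\nu m_l+\prod_{u\in\mathcal I_l\setminus\{l\}}(1+\nu m_u)}. \tag{2}$$

It is the rate that $l$ obtains when it and its neighbors are saturated, and the neighbors interfere only with $l$. The neighbors contribute a sum to (1), but a product to (2).

A network is *$\eta$-paced* if each link $l$ is preceded by a pacer, which we model as an extra link of capacity $(1+\eta)x_l$ that interferes with nothing. Pacers are not counted in $\mu$.

*Theorem 1:* Each of the following conditions implies stability.

- (a) $x_l<\sigma_l$ for every link $l$.
- (b) Every path has at most $H$ links, and $\mu<1/(H+1)$.
- (c) Every $\mathcal I_l$ is a clique, and $\mu<1$.
- (d) The network is $\eta$-paced, with $\eta>0$ and $(1+\eta)\mu<1$.

*Proof:* See Appendix B. ■

Parts (b)–(d) adapt known arguments to this model (see Section V). Part (c) justifies the busy-time test in a small home where each technology forms one collision domain. Our main contribution is to show that (a) and (b), which look very pessimistic, are essentially tight.

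## III. Busy Time on a Single Path

In this section, the whole network is one path with source rate $r$. We denote by $D(t)$ the number of packets delivered by time $t$.

### A. Towards an Unstable Path

Our networks have *slow* links, whose mean transmission times are fixed, and *fast* links, whose mean transmission time $\theta>0$ is chosen last and is small. Fix $d\ge2$ and put

$$a=\frac{\nu}{1+\nu},\qquad \sigma=\frac{\nu}{(1+\nu)^d}.$$

Suppose that $\sigma<a/d$, and choose $\lambda\in(\sigma,a/d)$. A *ring* with $n\ge3$ segments has four kinds of links.

- The *gates* $g_1,\dots,g_n$ and $o_1,\dots,o_n$ are fast.
- The *blockers* are slow, with $m_l=1$ and hence capacity $a$. Each gate has $d$ blockers of its own. It interferes with them and with no other slow link.
- The *limiter* is one slow link of capacity $\lambda$.
- The *relays* are fast. Each interferes with at most one slow link.

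Segment $i$ consists of $g_i$, followed by the blockers of $g_{i+1}$ and the blockers of $o_i$, where $g_{n+1}=g_1$. The path runs through

$$\text{segment }1,\ \text{the limiter},\ \text{segments }2,\dots,n,\quad o_n,o_1,\dots,o_{n-1}.$$

Any number of relays may be inserted between these links, but those that interfere with the limiter must lie between the last blocker of segment 1 and $g_2$. Slow links do not interfere with each other. Fast links may interfere with each other in any way.

The mechanism is as follows. A burst that leaves $g_i$ saturates the blockers of $g_{i+1}$, and so closes the gate in front of it. It gathers behind that gate, which opens once the whole burst has arrived. Meanwhile, new packets join the burst at rate $r$, and packets leak through the gate at rate $\sigma$. If $r>\sigma$, the burst grows at every segment.

In the last segment, the burst closes $g_1$ and seeds its successor. The limiter prevents the successor from running ahead and closing $g_1$ on itself. The gates $o_i$ hold back the old burst while the new one grows.

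*Proposition 1:* Let $\Delta,\varepsilon>0$. There is $n_0$, depending only on $\Delta$ and $\varepsilon$, with the following property. For every ring with $n\ge n_0$, all sufficiently small $\theta$, and every $r\in[\sigma+\Delta,\lambda-\Delta]$, the network is transient. Moreover, if it starts with $B$ packets at $g_n$ and none elsewhere, then

$$\limsup_{t\to\infty}D(t)/t\le\sigma+\varepsilon \tag{3}$$

with probability at least $1-C/B$, where $C$ does not depend on $B$.

*Proof:* See Appendix C. ■

By irreducibility, (3) has positive probability from every initial state.

### B. Worst-Case Rate With a Single Flow

*Theorem 2:* Let $\nu>0$, $d\ge2$ and $\varepsilon>0$ satisfy $\sigma+\varepsilon<\nu/(d\nu+d+2)$, where $\sigma=\nu/(1+\nu)^d$. There is a hybrid network consisting of one path, in which each link interferes with at most $d$ others, such that:

- (a) The largest admissible rate $r^{\rm opt}$ is at least $\nu/(d\nu+d+2)$.
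- (b) We have $\min_l\sigma_l>\sigma-\varepsilon$, so that every rate $r\le\sigma-\varepsilon$ is stable.
- (c) For every $r\in[\sigma+\varepsilon,r^{\rm opt}]$, the network is transient. Started with $B$ packets at one designated link, it satisfies (3) with probability at least $1-C/B$.

*Proof:* See Appendix D. ■

On this path, stability is lost within $2\varepsilon$ of the guarantee of Theorem 1(a). Taking $\varepsilon=\sigma$, the network is transient at a busy time of at most

$$\frac{2(d\nu+d+2)}{(1+\nu)^d}.$$

This tends to zero exponentially in $d$ for every fixed $\nu$. It also tends to zero for $d=2$ when $\nu\to\infty$, that is, when slow frames are long compared with the backoff. Two interferers per link are necessary, because Theorem 1(c) covers the case of one.

### C. Extension to One Channel in the Plane

The phenomenon needs neither a second technology nor an artificial interference graph. Call a network *geometric* if its nodes are points of the plane, its hops have length at most $1/2$, and two links interfere exactly when their transmitters are within distance 1.

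*Corollary 1:* For every $\varepsilon\in(0,1)$, there are a backoff rate $\nu$, a geometric network consisting of one path, and a rate $r$ such that $\mu\le\varepsilon$ and the network is transient. From every initial state, $\limsup_t D(t)/t\le\varepsilon r$ with positive probability.

*Proof:* See Appendix D. ■

### D. Discussion on Measurements

Averaging the measurements over the whole run does not expose the instability. A link cannot send more packets than have entered its path. Hence, almost surely, link $l$ spends at most $(\mu_l+o(1))t$ of the interval $[0,t]$ in backoff, transmitting or hearing a transmission. In Corollary 1, every link thus has an empty buffer and a silent channel for a long-run fraction at least $1-\varepsilon$ of the time, while the total backlog diverges. Measurements over short windows can see the congestion at the links that the burst is crossing.

## IV. Busy Time With Short Paths

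The ring is long, and Theorem 1(b) shows that it has to be. We now show that the dependence on path length in that theorem is essentially exact.

*Theorem 3:* For every $H\ge2$ and every $\mu_0>1/H$, there is a transient hybrid network in which every path has at most $H$ links and $\mu\le\mu_0$.

*Proof:* See Appendix E. ■

Let $\mu^*(H)$ be the supremum of the busy times below which every network with paths of at most $H$ links is stable. Theorems 1(b) and 3 give

$$\frac1{H+1}\le\mu^*(H)\le\frac1H .$$

The construction uses many flows with widely spread capacities. A typical flow crosses $H-1$ gates and then one blocker of load $\rho$. Its gates are closed in turn by the bursts of the $H-1$ preceding flows. The burst durations therefore obey, approximately,

$$\tau_j=\frac{\rho}{1-\rho}\,(\tau_{j-1}+\dots+\tau_{j-H+1}),$$

and this recursion grows exactly when $\rho>1/H$.

The implementation in [1] allows six hops and targets a busy time of 95%. For $H=6$, the level that is safe in every network lies between 14.2% and 16.7%.

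## V. Related Work

**Stability of CSMA:** The saturated model goes back to Boorstyn et al. [6]. Van de Ven et al. [7] study buffered single-hop networks, and Laufer and Kleinrock [8] describe a capacity region through steady-state equations. Bonald and Feuillet [9] show that standard CSMA is not throughput optimal. Aziz et al. [10] prove that a four-hop chain with a greedy source is unstable, and stabilize it by throttling the source. In our examples, the source is already throttled to an arbitrarily small fraction of the admissible rate. Shneer and Stolyar [11] prove stability of symmetric multihop networks under a queue-dependent protocol. The instability of backoff protocols at all arrival rates [12] is caused by collisions, which are absent here.

**Instability of Queueing Networks:** Kumar and Seidman [13] and Rybko and Stolyar [14] discovered that underloaded networks can sustain growing oscillations. Bramson [15] obtained instability of FIFO networks at arbitrarily low load, and [16], [17] did so in adversarial models. We borrow from this literature the idea of amplifying a burst through many stages. Those examples exploit the order in which a server treats different classes. Here each link has a single class and all links follow the same access rule. Starvation comes from overlapping transmissions and is never complete, and the residual rate (2) sets the threshold.

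**Sufficient Conditions:** The quadratic Lyapunov function and the regulators behind Theorem 1(d) come from the analysis of maximal scheduling [4], [5]. The argument for Theorem 1(b) follows Charny and Le Boudec [18] and Lotker et al. [19]; see [20] for a wireless version. The induction on flows in Theorem 1(c) is in the spirit of Parekh and Gallager [21]. The fluid-limit method is from [14], [22].

## VI. Conclusion and Discussion

Under plain CSMA, no fixed margin on the busy time makes every multihop rate stable. The starvation rate is always safe, and some paths sustain essentially nothing more. For paths of $H$ hops, the safe busy time is asymptotic to $1/H$. These results leave the bandit analysis and the experiments of [1] intact. They concern the rate that such an algorithm learns, and they show that pacing at the relays makes this rate deliverable, up to an arbitrarily small margin.

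Our sources have fixed rates, so the results do not cover TCP or the reactive rules of HyMAB. We prove that the backlog diverges almost surely, but we prove the throughput bound (3) only with high probability after a large burst. The speed required of the fast links comes from a compactness argument and is not explicit. We leave open the case of identical links and the exact value of $\mu^*(H)$.

## Appendix

### A. Fluid Solutions

Fluid solutions describe large backlogs in the limit $\theta\to0$. In all fluid statements, we therefore set $m_l=0$ for fast links, including in $c_l$ and $\sigma_l$. For Theorem 1, all links are regarded as slow.

A *fluid solution* consists of measurable rates $y_l(t)$ and contents

$$q_l(t)=q_l(0)+\int_0^t(y_l^{\rm in}-y_l)\ge0,\qquad t\ge0,$$

with $q_l(0)\in[0,\infty]$. The *input* $y_l^{\rm in}$ is $x_l$ for the first link of a path, and the rate of the preceding link otherwise. Link $l$ is *backlogged* if $q_l>0$. With

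$$\beta_l=y_l/\nu+\sum_{u\in\mathcal I_l}m_uy_u\ \le\ \sum_{u\in\mathcal I_l}y_u/c_u,$$

we require the following for almost every $t$:

- (F1) $0\le y_l\le c_l$. If $\mathcal I_l$ is a clique, then $\beta_l\le1$.
- (F2) If $l$ is backlogged, then $\beta_l\ge1$ and $y_l\ge\sigma_l$.
- (F3) If $y_u=c_u$ for every slow $u\in\mathcal I_l\setminus\{l\}$, then $y_l\le\sigma_l$.

Statements about rates are always meant almost everywhere. An empty link has $y_l=y_l^{\rm in}$, which gives the following rule.

*Draining rule:* Suppose that $l$ has rate at least $v$ whenever it is backlogged. Then $y_l\ge\min(v,y_l^{\rm in})$. If also $y_l^{\rm in}\le v'<v$, then $l$ empties within time $q_l/(v-v')$, and afterwards it stays empty and forwards its input.

We now relate fluid solutions to the network. Over $[0,t]$, let $A_P$ count the arrivals to path $P$, whose rate is $x_P$. Let $S_l$ and $D_l$ count the transmissions started and completed by $l$. Let $W_l$ and $T_l$ be the times that $l$ spends in backoff and transmitting. Then $|S_l-D_l|\le1$, and

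$$A_P-x_Pt,\qquad S_l-\nu W_l,\qquad m_lD_l-T_l \tag{4}$$

are martingales, with $\theta$ in place of $m_l$ for fast links.

We need one more martingale for each $l$. Let $\mathcal N$ be the set of slow links in $\mathcal I_l\setminus\{l\}$, and let $Z=\prod_{u\in\mathcal N}(1+\nu m_u)$. Consider an auxiliary chain on the subsets of $\mathcal N$, in which each $u$ independently enters at rate $\nu$ and leaves at rate $1/m_u$. Let $f(J)$ be its mean hitting time of $\emptyset$ from $J$. A coupling with common clocks shows that $f$ is increasing in $J$. The generator applied to $f$ equals $-1$ off $\emptyset$. It equals $Z-1$ at $\emptyset$, because $\emptyset$ has stationary probability $1/Z$.

Let $J(t)$ be the set of links of $\mathcal N$ that transmit in the actual network. While $l$ transmits, $f(J)$ does not change. Otherwise its drift is

$$Z\,\mathbf 1\{J=\emptyset\}-1-\nu\sum_u\big(f(J\cup\{u\})-f(J)\big),$$

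where the sum is over the $u\in\mathcal N$ that are neither transmitting nor in backoff. Let $E_l$ be the integral of the nonnegative term $\nu\sum_u(\cdots)$ over the times when $l$ is silent. Let $U_l$ be the time during which $l$ and all of $\mathcal N$ are silent. Then

$$f(J(t))-f(J(0))-ZU_l+(t-T_l)+E_l \tag{5}$$

is a martingale.

Call a sample path *$\zeta$-regular at scale $B$* if all the martingales (4) and (5) are bounded in absolute value by $\zeta(B+t)$ for all $t\ge0$. Below, the source rates range over a compact set, $\theta\le1$ and $B\ge1$.

*Lemma 1:* (a) From any initial state, the path is $\zeta$-regular at scale $B$ with probability at least $1-C/(\zeta^2B)$.

(b) Take a sequence of paths that are $\zeta$-regular at scale $B$, with $\zeta,\theta,1/B\to0$. Along a subsequence, there is a fluid solution such that $Q_l(0)/B\to q_l(0)$, and $D_l(Bt)/B\to\int_0^ty_l$ locally uniformly, for all $l$.

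*Proof:* (a) Each martingale is a compensated jump process with bounded jumps. Its expected number of jumps by time $t$ is $O(1+t)$, uniformly in $\theta$, because each link starts transmissions at rate at most $\nu$. Its second moment is thus $O(1+t)$. Apply Doob's inequality at the times $2^kB$ and sum over $k\ge0$.

(b) The functions $W_l,T_l,U_l,E_l$ are uniformly Lipschitz. Pass to a subsequence along which their rescalings, the source rates and the $Q_l(0)/B$ converge, and keep the same letters for the limits. By (4), the rescaled $D_l$ converge too, with $W_l'=y_l/\nu$ and $T_l'=m_ly_l$. In particular, fast links use no airtime in the limit.

A link cannot transmit and be in backoff at once, so $y_l\le c_l$. If $\mathcal I_l$ is a clique, the backoff of $l$ and the transmissions in $\mathcal I_l$ are mutually exclusive, so $\beta_l\le1$. If $q_l(t)>0$, the actual queue is eventually nonempty throughout a rescaled neighborhood of $t$. There, either $l$ is in backoff or some link of $\mathcal I_l$ transmits, so $\beta_l\ge1$.

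Finally, (5) and the definition of $E_l$ give

$$ZU_l'=1-m_ly_l+E_l',\qquad 0\le E_l'\le C\sum_{u\in\mathcal N}(1-y_u/c_u).$$

Also $U_l'\ge W_l'=y_l/\nu$, with equality when $l$ is backlogged. In that case, $E_l'\ge0$ yields $y_l\ge\sigma_l$. Under the hypothesis of (F3), $E_l'=0$, which yields $y_l\le\sigma_l$. ■

In the next lemma, $\|\cdot\|$ is the 1-norm over a set of *tracked* links, and $q$ and $Q$ denote the vectors of tracked coordinates.

*Lemma 2:* (a) Let all links be slow and tracked. If there is $T$ such that every fluid solution with $\|q(0)\|\le1$ has $q(T)=0$, then the network is stable.

(b) Suppose that there are a vector $e\ge0$ and $\delta,T>0$ with the following property. Every fluid solution with $\|q(0)-e\|\le\delta$ admits $t^*\le T$ and $\Gamma\ge2$ such that

$$q(t^*)=\Gamma e,\qquad \|q(t)\|\ge\delta\ \text{ on }[0,t^*]. \tag{6}$$

Let $0<\eta\le\delta/2$. For all sufficiently small $\theta$, uniformly in the source rates, the network is transient. Moreover, if $\|Q(0)/B-e\|\le\delta/2$, then with probability at least $1-C/B$ there are times $s_k$ and scales $B_k$, with $s_0=0$ and $B_0=B$, as follows. On $[s_k,s_{k+1}]$, after rescaling by $B_k$, the departures of all links and the tracked queues are within $\eta$ of a fluid solution satisfying (6). For this solution, $s_{k+1}=s_k+t^*B_k$ and $B_{k+1}=\Gamma B_k$.

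*Proof:* (a) Let $B=\|Q(0)\|\to\infty$. By Lemma 1, $\|Q(TB)\|/B\to0$ in probability. These variables are uniformly integrable, since $\|Q(TB)\|$ is at most $B$ plus a Poisson variable of mean $O(B)$. Hence $\mathbb E\|Q(TB)\|/B\to0$. By the criterion of [14] and [22, Theorem 3.1], this convergence for some fixed $T$ implies positive recurrence.

(b) By Lemma 1(b) and contradiction, there is $\zeta_0>0$ with the following property. Suppose that $\theta,1/B\le\zeta_0$, that $\|Q(0)/B-e\|\le\delta/2$, and that the path is $\zeta_0$-regular at scale $B$. Then its rescaling is within $\eta$ of some fluid solution on $[0,T]$. That solution starts within $\delta$ of $e$, and so satisfies (6).

Put $\zeta=\zeta_0/(2+2T)$, and fix a path that is $\zeta$-regular at scale $B\ge1/\zeta_0$. Suppose that $s_k$ and $B_k$ have been constructed, with $\|Q(s_k)/B_k-e\|\le\delta/2$. The scales at least double, so $s_k\le TB_k$. The path shifted to $s_k$ is therefore $\zeta_0$-regular at scale $B_k$. The previous paragraph gives the next cycle, which ends with $\|Q(s_{k+1})/B_{k+1}-e\|\le\eta/2$.

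This induction is deterministic, and Lemma 1(a) bounds the probability that it applies. On such a path the network never empties. The irreducible chain thus avoids the empty state forever with positive probability, so it is transient. ■

### B. Proof of Theorem 1

We verify the hypothesis of Lemma 2(a) in each case.

(a) By (F2) and the draining rule, the links of each path empty one after the other, in bounded time.

(b) Let $x_lz_l(t)$ be the fluid at $l$ or upstream of it, and let $z=\max_lz_l$. Then $z_l'\le1$. If $l$ is backlogged on $[s,t)$, (F2) gives

$$t-s\le\sum_{u\in\mathcal I_l}\frac1{c_u}\int_s^ty_u\le\mu\,\big(z(s)+t-s\big).$$

So every link is empty at some time in $[s,s+\kappa z(s)]$, where $\kappa=\mu/(1-\mu)$. By assumption, $\alpha=H\kappa<1$.

Suppose that $z\le M$ on $[s,s+\alpha M]$. We can then choose successive times in this interval at which the first, second, and subsequent links of a path are empty. All the fluid present at $s$ has therefore left by $s+\alpha M$, and

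$$z(s+\alpha M)\le\alpha M. \tag{7}$$

Let $M>0$ be the maximum of $z$ on some interval $[0,t]$. By (7), it is attained before time $\alpha M$, so $M\le z(0)+\alpha M$. Hence $z\le M_0=z(0)/(1-\alpha)$ at all times. Iterating (7) gives $z\le\alpha^kM_0$ after time $(\alpha+\dots+\alpha^k)M_0$. Thus $z=0$ after time $\alpha M_0/(1-\alpha)$.

(c) Order the paths by increasing rate. Suppose that those before $P$ are empty from some time on, and let $l\in P$ be backlogged. Every $u\in\mathcal I_l$ has $\mathcal I_u=\mathcal I_l$, so $\beta_u\le1\le\beta_l$ gives $y_u\le y_l$. If $u$ is on an earlier path, then $y_u=x_u$. Otherwise $x_u\ge x_l$. In both cases, $y_u\le x_u\max(1,y_l/x_l)$. Therefore $1\le\beta_l\le\mu\max(1,y_l/x_l)$, which forces $y_l\ge x_l/\mu$. The draining rule now empties $P$ in bounded time.

(d) For the original links, put $p_l=q_l/c_l$ and $V=\sum_l\sum_{u\in\mathcal I_l}p_lp_u$. The input of $u$ is at most $(1+\eta)x_u$. By symmetry of interference and (F2),

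$$V'=2\sum_lp_l\sum_{u\in\mathcal I_l}\frac{y_u^{\rm in}-y_u}{c_u}\le-2\big(1-(1+\eta)\mu\big)\sum_lp_l .$$

Since $\sum_lp_l\ge\sqrt V$, the original links are empty after a bounded time. The pacers then empty in order, by the draining rule. ■

### C. Proof of Proposition 1

We track the links upstream of $o_n$, and let $e$ be one unit of fluid at $g_n$. We choose $n$, then $\delta$ and $\eta$, and finally $\theta$. Constants in $O(\delta)$ may depend on the ring, but not on $r$. Note that $\sigma<r<\lambda<a<1$, and that consecutive terms among the first four differ by at least $\Delta$.

*1) Blocks.* Block 1 consists of the links after $g_1$, up to the last blocker of segment 1. Block 0 consists of the remaining links before $g_2$. For $i\ge2$, block $i$ consists of the links strictly between $g_i$ and the next gate on the path. The *head* of a block runs up to and including its first slow link. The rest is its *tail*. Put $v_0=\lambda$, and $v_i=a$ for $i\ge1$.

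By (F2), a backlogged slow link works at its capacity. A backlogged relay that interferes with a slow link $u$ has rate at least $\nu(1-m_uc_u)=c_u$, and any other backlogged relay has rate $\nu$. Thus every backlogged link of block $i$ has rate at least $v_i$, whereas its slow links never exceed $v_i$. With the draining rule, this gives the first two of the following facts. The third is (F2).

- (G1) The content of a tail never increases.
- (G2) While the head of block $i$ is nonempty, the slow links of the block have rate $v_i$. If $i\ge1$, then by (F3) the gates $g_{i+1}$ and $o_i$ have rate at most $\sigma$. The rate of $g_{i+1}$ is exactly $\sigma$, by (F2) and because its input exceeds $\sigma$.
- (G3) A backlogged gate has rate at least $\nu(1-\sum_uy_u)$, where $u$ ranges over its blockers. If they have rates at most $\lambda$, this is at least $w=\nu(1-d\lambda)>a$.

*2) One phase.* A cycle consists of the phases $n,1,2,\dots,n-1$, in this order. Phase $i$ starts, at a time that we call 0, with an amount $z$ at $g_i$ that is bounded away from zero as $\delta\to0$. The other tracked fluid is as follows, as we verify in Step 3.

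- For $i=n$, it totals at most $\delta$.
- For $i=1$, it totals at most $\delta$ and lies in the tail of block $n$.
- For $2\le i\le n-1$, it lies in the head of block 0. In these phases, $\delta$ is to be read as 0 below.

Each blocker of $g_i$ sends at most $\lambda t+\delta$ during $[0,t]$. For $i=2$, this holds because nothing is stored upstream of it and $r<\lambda$. For $i\ne2$, it holds because the blocker lies downstream of the limiter, with at most $\delta$ stored in between.

The gate $g_i$ stays backlogged until at least $z/\nu$. By (G3), it sends at least $wt-\nu d\delta$ by time $t\le z/\nu$. The head of block $i$ releases at most $at$. So this head is nonempty from a time $O(\delta)$ until $z/\nu$ inclusive. The phase ends at the first later time $\tau_i$ at which the head is empty.

From time $O(\delta)$ until $\tau_i$, gate $g_{i+1}$ has rate $\sigma$ by (G2). Apply the draining rule to the tracked links in cyclic order, starting just after $g_{i+1}$ and stopping just before $g_i$. The blockers of each gate are treated before that gate, so (G3) applies to it. Each link holds $O(\delta)$ when its turn comes, except possibly in the head of block 0. We obtain the following from a time $O(\delta)$ on.

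- If $i=n$, all these links are empty and forward the rate $\sigma$, which is the input of $g_n$.
- If $i=1$, they are again empty and forward $\sigma$. The input of $g_1$ is $r$.
- If $2\le i\le n-1$, the tracked links after $g_{i+1}$ forward $\sigma$, while $g_1$ and block 1 forward $r$. Block 0 releases $\lambda$ until it is empty, and $r$ afterwards. The links between block 0 and $g_i$ forward this rate. All these links stay empty, apart from the head of block 0.

In each case, the blockers of $g_i$ have rates at most $\lambda$. By (G3), the head of block $i$ then grows whenever $g_i$ is backlogged. So $g_i$ is empty at $\tau_i$. The joint content of $g_i$ and this head decreases at rate $a-y_{g_i}^{\rm in}\ge a-\lambda$, so $\tau_i$ is finite.

*3) One cycle.* Let $\|q(0)-e\|\le\delta$. Phase $n$ lasts $\tau_n=1/(a-\sigma)+O(\delta)$. It leaves $(r-\sigma)\tau_n+O(\delta)$ at $g_1$, at most $\delta$ in the tail of block $n$ by (G1), and nothing else.

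Phase 1 lasts $\tau_1=(r-\sigma)\tau_n/(a-r)+O(\delta)$. It leaves $(\lambda-\sigma)\tau_1+O(\delta)$ at $g_2$ and $(a-\lambda)\tau_1+O(\delta)$ in the head of block 0. Nothing else remains, because the tails of blocks 0 and 1 stay empty by (G1).

For $2\le i\le n-1$, phase $i$ lasts between $z/(a-r)$ and $z/(a-\lambda)$, and it leaves $(a-\sigma)\tau_i$ at $g_{i+1}$. Hence

$$\tau_{i+1}\ge\frac{a-\sigma}{a-r}\,\tau_i\ge(1+\Delta)\tau_i,\qquad 2\le i\le n-2. \tag{8}$$

For small $\delta$, the durations $\tau_n,\tau_1,\tau_2$ are bounded above and below by positive constants that depend only on $\Delta$. From phase 2 on, block 0 drains at rate $\lambda-r\ge\Delta$. For large $n$, it is therefore empty by the end $t^*$ of phase $n-1$. Then $q(t^*)=\Gamma e$, with $\Gamma=(a-\sigma)\tau_{n-1}$. By (8),

$$\Gamma\ge\Gamma_n:=(1+\Delta)^n/K,\qquad t^*\le K\Gamma, \tag{9}$$

for a constant $K$ that depends only on $\Delta$. Choose $n_0$ so that, in addition, $\Gamma_n\ge\max(2,8K/\varepsilon)$ for $n\ge n_0$.

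The time $t^*$ is bounded uniformly over the fluid solutions considered. Up to $O(\delta)$, the norm $\|q\|$ decreases to $(r-\sigma)\tau_n$ in phase $n$ and increases afterwards. Thus (6) holds for small $\delta$, and Lemma 2(b) gives transience.

*4) Throughput.* Work on the event of Lemma 2(b). Let $N_l(t)$ count the packets, including the initial ones, that are downstream of $l$ or delivered at time $t$. It is nonincreasing along the path, and $D\le N_l$.

Let $k\ge1$. To the $n$ phases of $[s_{k-1},s_k]$, assign the gates $g_1,\dots,g_n$. To those of $[s_k,s_{k+1}]$, assign $o_n,o_1,\dots,o_{n-1}$. These $2n$ gates appear in path order. By (G2), in a phase of cycle $j$ that starts at time $s$, the assigned gate sends at most $\sigma(t-s)+\eta'B_j$ packets by any time $t$ of the phase. Here $\eta'=O(\delta)+2\eta$. Passing from one gate to the next at each change of phase can only lower $N_l$. Hence, for $t\in[s_k,s_{k+1}]$,

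$$D(t)\le N_{g_1}(s_{k-1})+\sigma t+n\eta'(B_{k-1}+B_k).$$

Fluid arrives at rate less than 1, so $t^*\ge\Gamma-1\ge\Gamma/2$, and thus $s_k\ge B_k/2$. By (9), $s_{k-1}\le2KB_{k-1}\le4Ks_k/\Gamma_n$. Finally, $N_{g_1}(s)\le B+A_P(s)$, and $A_P(s)/s\to r<1$ almost surely. Therefore

$$\limsup_{t\to\infty}D(t)/t\le\sigma+4K/\Gamma_n+3n\eta'.$$

This is at most $\sigma+\varepsilon$ for small $\delta$ and $\eta$. ■

### D. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2:* Put $\bar r=\nu/(d\nu+d+1)$. Then $\bar r<a/d$, and we choose $\lambda\in(\bar r,a/d)$. Take a ring with exactly one relay between any two consecutive gates or slow links. Let the only interference be between each gate and its blockers. Placing the relays on the second technology makes this a hybrid network of degree $d$.

The largest busy time is at the gates, where it equals $r(d/a+1/\nu+\theta)=r(1/\bar r+\theta)$. Hence $r^{\rm opt}<\bar r$, and (a) holds for $\theta\le1/\nu$. As $\theta\to0$, the starvation rates of the gates, blockers, limiter and relays tend to $\sigma$, $a$, $\lambda$ and $\nu$. This gives (b), by Theorem 1(a). Part (c) is Proposition 1 with $\Delta=\min(\varepsilon,\lambda-\bar r)$. ■

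*Proof of Corollary 1:* Take $d=2$, $\lambda=1/4$ and $r=\varepsilon/10$. Choose $n$ from Proposition 1, with $\Delta=r/2$ and accuracy $\varepsilon r/2$. This choice does not depend on $\nu$.

Place the transmitters of the gates and of the limiter at mutual distances at least 100. Place those of the two blockers of each gate on opposite sides of it, at distance 0.99. They interfere with the gate but not with each other. The points within distance 1 of both form a lens of diameter less than 0.3 around the gate.

Join all these points in path order by chains of relays with hops of length at most $1/2$. A hop of length $1/2$ from a gate leaves its lens, so the relay transmitters can avoid all the lenses. Let the path meet the unit disk around the limiter only once, on its way from segment 1 to $g_2$. The resulting geometric network is a ring.

Each interference domain contains at most two slow links, of capacity at least $1/4$ when $\nu$ is large. Hence $\mu\le8r+|\mathcal L|\,r(1/\nu+\theta)$. Choose $\nu$ so large that $a>1/2$, $\sigma\le\varepsilon r/2$ and $\nu\ge|\mathcal L|$. Then choose $\theta\le1/\nu$ small enough for Proposition 1. We get $\mu\le\varepsilon$, and the right side of (3) is at most $\varepsilon r$. ■

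### E. Proof of Theorem 3

*1) The network.* Put $h=H-1$, and choose $\rho$ with $1/H<\rho<\min(\mu_0,1)$. Choose $R>1$ so large that $\kappa=(\rho-1/R)/(1-\rho)$ exceeds $1/h$. Let $n>h$ be odd and large. We choose $\nu$ after $n$, then $\delta$, and finally $\theta$.

There are $n+1$ *stages*, indexed cyclically by $0,\dots,n$.

- Stage $k\ge1$ is one path of rate $x_k=\rho R^k$. It crosses fast gates with *labels* $\max(0,k-h),\dots,k-1$, in this order, and then one slow blocker of capacity $c_k=R^k$.
- Stage 0 consists of two identical paths of rate $x_0=\rho R^{n+1}$. Each crosses one fast gate with label $n$, and then a slow blocker of capacity $c_0=2R^{n+1}$.

A gate with label $i$ interferes with the blockers of stage $i$, and there is no other interference. Assign technologies by the parity of the label for gates, and of the stage for blockers. Consecutive links then use different technologies, so the network is hybrid.

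Take $\nu$ so large that $\nu\ge c_0^2$ and $w:=\nu(1-\rho)>c_0$. Slow links contribute at most $\rho$ to each busy time, and each fast link contributes at most $x_0(1/\nu+\theta)$. So $\mu\le\mu_0$ for large $\nu$ and small $\theta$.

In the fluid model, a gate with label $i$ has starvation rate $\ell_i$, where $\ell_i=c_i$ for $i\ge1$ and $\ell_0=c_0^2/\nu\le1$. If such a gate lies in stage $k$, then

$$\frac{x_k-\ell_i}{c_k-x_k}\ge\kappa\quad(k\ge1),\qquad \frac{x_0-\ell_n}{c_0-x_0}=\kappa_0:=\frac{\rho-1/R}{2-\rho}. \tag{10}$$

Call a stage *quiet* if its blockers have rates at most their source rate. By (F2), a backlogged gate whose label is a quiet stage has rate at least $w$.

We track all links. The vector $e$ places $x_k-\ell_0$ at the gate with label 0 of stage $k$, for $1\le k\le h$, and nothing elsewhere.

*2) One phase.* A state is *ready for stage $j$* if the last gate of each path of stage $j$ is backlogged, and all fluid lies at or upstream of a gate with label $j-1$. The vector $e$ is ready for stage 1. Consider a state within $\delta$ of one that is ready for stage $j$, where $\delta=0$ unless $j=1$. We show that it leads to a state that is exactly ready for stage $j+1$.

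Stage $j-1$ holds at most $\delta$, so each of its blockers sends at most $x_{j-1}t+\delta$ by time $t$. By (F2), a last gate of stage $j$ sends at least $wt-O(\delta)$ for as long as it stays backlogged. Since $w>c_j$, the blockers of stage $j$ are backlogged from a time $O(\delta)$ on. Let $\tau_j$ be the first later time at which one of them empties. It is bounded away from zero as $\delta\to0$. Between these two times, all gates with label $j$ have rate at most $\ell_j$, by (F3).

Treat the other stages in the cyclic order $k=j+1,\dots,j-1$. The labels in stage $k$ form a cyclic interval that ends at $k-1$.

- If this interval contains $j$, the gate with label $j$ releases at most $\ell_j<x_k$. The later gates carry labels of stages already treated. So the links after that gate empty, by the draining rule.
- If it does not contain $j$, all its labels belong to stages already treated. So the whole stage empties.

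In both cases, stage $k$ is quiet from a time $O(\delta)$ until $\tau_j$. Thus all stages other than $j$ are then quiet.

Consequently, while any gate on a path of stage $j$ is backlogged, the blocker of that path has input at least $w>c_j$. The blocker can therefore empty only when its whole path does. The content of that path decreases at rate $c_j-x_j$. For $j=0$, the two paths start with equal contents (see Step 3), so they empty together.

In a stage $k$ that has a gate with label $j$, the earlier gates carry quiet labels. That gate therefore has input at least $x_k>\ell_j$, and rate exactly $\ell_j$. It ends the phase backlogged, and the content of its path grows at rate $x_k-\ell_j$. Hence the state at $\tau_j$ is ready for stage $j+1$.

*3) One cycle.* Start within $\delta$ of $e$, and run the phases $1,\dots,n,0$. Set $\tau_0=1$ to account for the initial contents, and call the length of the final phase $\Gamma$. By Step 2 and (10),

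$$\tau_k\ge\kappa\sum_{i=\max(0,k-h)}^{k-1}\tau_i-O(\delta),\qquad1\le k\le n.$$

The sequence defined by equality, without the error term, is positive and does not depend on $n$ or $\nu$. It tends to infinity because $\kappa h>1$. So $\tau_n\ge2/\kappa_0$ for large $n$ and small $\delta$.

Both paths of stage 0 are empty when phase $n$ starts, and both hold $(x_0-\ell_n)\tau_n$ when it ends. All other stages are then empty. The final phase lasts $\Gamma=\kappa_0\tau_n\ge2$, and it ends in the state $\Gamma e$.

The phase lengths are bounded above and away from zero, uniformly for small $\delta$. In each phase, up to $O(\delta)$, one stage drains linearly while the next fills linearly. So $\|q\|$ stays above a positive constant that does not depend on $\delta$. Thus (6) holds, and the network is transient by Lemma 2(b). ■

## References

[1] S. Henri, C. Vlachou, and P. Thiran, "Multi-armed bandit in action: Optimizing performance in dynamic hybrid networks," *IEEE/ACM Trans. Netw.*, 2018, doi:10.1109/TNET.2018.2856302.

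[2] S. Henri, C. Vlachou, J. Herzen, and P. Thiran, "EMPoWER hybrid networks: Exploiting multiple paths over wireless and electrical mediums," in *Proc. ACM CoNEXT*, 2016.

[3] A. Jindal, K. Psounis, and M. Liu, "CapEst: A measurement-based approach to estimating link capacity in wireless networks," arXiv:1007.4724, 2010.

[4] X. Wu, R. Srikant, and J. R. Perkins, "Scheduling efficiency of distributed greedy scheduling algorithms in wireless networks," *IEEE Trans. Mobile Comput.*, vol. 6, 2007.

[5] P. Chaporkar, K. Kar, X. Luo, and S. Sarkar, "Throughput and fairness guarantees through maximal scheduling in wireless networks," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[6] R. Boorstyn, A. Kershenbaum, B. Maglaris, and V. Sahin, "Throughput analysis in multihop CSMA packet radio networks," *IEEE Trans. Commun.*, vol. 35, 1987.

[7] P. M. van de Ven, S. C. Borst, J. S. H. van Leeuwaarden, and A. Proutière, "Insensitivity and stability of random-access networks," *Perform. Eval.*, vol. 67, 2010.

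[8] R. Laufer and L. Kleinrock, "The capacity of wireless CSMA/CA networks," *IEEE/ACM Trans. Netw.*, vol. 24, 2016.

[9] T. Bonald and M. Feuillet, "On the stability of flow-aware CSMA," arXiv:1003.5068, 2010.

[10] A. Aziz, D. Starobinski, and P. Thiran, "Elucidating the instability of random access wireless mesh networks," in *Proc. IEEE SECON*, 2009.

[11] S. Shneer and A. Stolyar, "Stability conditions for a decentralised medium access algorithm: Single- and multi-hop networks," arXiv:1810.08711, 2018.

[12] L. A. Goldberg and J. Lapinskas, "The instability of all backoff protocols," arXiv:2602.21315, 2026.

[13] P. R. Kumar and T. I. Seidman, "Dynamic instabilities and stabilization methods in distributed real-time scheduling of manufacturing systems," *IEEE Trans. Autom. Control*, vol. 35, 1990.

[14] A. N. Rybko and A. L. Stolyar, "Ergodicity of stochastic processes describing the operation of open queueing networks," *Probl. Inf. Transm.*, vol. 28, 1992.

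[15] M. Bramson, "Instability of FIFO queueing networks with quick service times," *Ann. Appl. Probab.*, vol. 4, 1994.

[16] R. Bhattacharjee, A. Goel, and Z. Lotker, "Instability of FIFO at arbitrarily low rates in the adversarial queueing model," *SIAM J. Comput.*, vol. 34, 2004.

[17] M. Andrews, "Instability of FIFO in the permanent sessions model at arbitrarily small network loads," *ACM Trans. Algorithms*, vol. 5, 2009.

[18] A. Charny and J.-Y. Le Boudec, "Delay bounds in a network with aggregate scheduling," in *Proc. QofIS*, 2000.

[19] Z. Lotker, B. Patt-Shamir, and A. Rosén, "New stability results for adversarial queuing," *SIAM J. Comput.*, vol. 33, 2004.

[20] V. Cholvi and D. R. Kowalski, "Bounds on stability and latency in wireless communication," arXiv:1006.1345, 2010.

[21] A. K. Parekh and R. G. Gallager, "A generalized processor sharing approach to flow control in integrated services networks: The multiple node case," *IEEE/ACM Trans. Netw.*, vol. 2, 1994.

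[22] J. G. Dai, "On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models," *Ann. Appl. Probab.*, vol. 5, 1995.
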